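# Generation Order as Output Capacity: A Tight Worst-Case Width Law for Softmax Heads with Unrestricted Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models generate in one order, and masked diffusion models generate in a random one. This randomness is usually counted as a cost, since one network must serve many factorizations. We show that it is also a source of output capacity, and we determine how much. We work in the softmax-bottleneck model: $D$ variables with $V$ values each are generated one at a time through a shared softmax of width $C$, with unrestricted features and unbounded logits. Suppose that each step chooses its position among at most $F$ candidates. For large $D$ and $F\log^2(eF)\le V\le e^{\sqrt D}$, the width needed to approximate every distribution within a small constant in total variation is

$$\Theta\!\left(\frac{V}{F\log(eF)}\right).$$

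Across this threshold, the worst-case excess log-loss of the whole sequence falls from $\Omega(D/\log(eF))$ to $O(\log D)$. In this range, the best fixed order therefore needs width $\Theta(V)$, while a uniformly random order needs only $\Theta(V/(D\log D))$. No learned or state-dependent policy improves the latter by more than a constant factor. The gain belongs to the generated distribution, and the standard order-averaged objective does not detect it. We also show that, in reverse KL, deterministic token choices suffice up to a sharp threshold $V=D/e$. All results concern representability rather than training.

## 1 Introduction

A sequential generator makes two choices at each step: which variable to reveal, and which value to give it. Autoregressive models fix the first choice in advance. Masked diffusion models, run one variable at a time, make it uniformly at random (Hoogeboom et al., 2022; Ou et al., 2025). With exact conditionals the two generate the same distribution, so any representational difference between them comes from limited capacity.

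Yang, Lyu, and Hu (2026) place these models at the ends of one axis and propose OrderGPT, which learns a single order for each task. Their motivating theorem limits the width of a shared softmax. It exhibits Markov chains that are represented exactly in the chain order, while the loss averaged over random orders stays above the entropy.

That comparison can never favor random orders, because an average over orders is at least the minimum. The average, however, is only a variational bound on the loss of the distribution that the model generates. This leaves the underlying question open: *at a given output capacity, which distributions can each kind of order generate?*

Our starting observation is that the set of revealed positions is a random object that the predictor can read. A predictor that is too narrow for a conditional distribution can write it as a mixture of simple distributions, and let the revealed set select the component. The model is then inaccurate along individual orders. Two random orders rarely pass through the same revealed set, so their errors cancel in the generated distribution.

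We turn this observation into matching bounds along the whole axis. A choice among $F$ positions per step reduces the worst-case width by a factor $\Theta(F\log(eF))$, in the parameter range of Theorem 1. The upper bound uses a data-independent order and a predictor that sees only the revealed set and its values. The lower bound covers every policy with $F$ choices per step and every predictor, including those that remember the reveal sequence. The argument also gives explicit guarantees for language-model dimensions, greedy decoding, and Gaussian output heads.

## 2 Preliminaries

**Output capacity.** Logarithms are natural, and $[V]=\{1,\dots,V\}$. Let $P$ be a strictly positive distribution on $[V]^D$. A history $h$ consists of a target ID and the ordered list of revealed IDs and values. We use the class of Yang, Lyu, and Hu (2026),

$$\mathcal F_C=\bigl\{q(\cdot\mid h)=\operatorname{softmax}(U\phi(h)+b):\ U\in\mathbb R^{V\times C},\ b\in\mathbb R^V\bigr\},$$

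where $\phi$ is an arbitrary function into $\mathbb R^C$. A predictor is *order-blind* if it depends only on the target $i$, the revealed set $S$, and the values $x_S$. Masked diffusion denoisers are order-blind.

**Order policies.** A policy $\nu$ draws the next ID from a distribution that may depend on all earlier IDs and values. It has *branching at most $F$* if each of these distributions is supported on at most $F$ IDs. Fixed orders and deterministic confidence-based rules have branching one. Every policy has branching at most $D$. We write $Q_{q,\nu}$ for the law of the completed string.

For $1\le F\le D$, put

$$r=\lceil D/F\rceil,\qquad f=\lfloor D/r\rfloor\ge F/3.$$

At step $t$, the *interleaved policy* $\nu_F$ chooses uniformly among the unrevealed IDs congruent to $t$ modulo $r$. Each residue class has between $f$ and $F$ members, so the branching is at most $F$. The policy $\nu_1$ is left-to-right. The policy $\nu_D$ is the uniformly random order and has $f=D$.

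**Averaging and marginalizing orders.** Jensen's inequality gives

$$-\log Q_{q,\nu_D}(x)\le\mathbb E_\Pi\bigl[-\log Q_{q,\Pi}(x)\bigr],\tag{1}$$

where $\Pi$ is a uniform permutation. The right side is the standard any-order objective (Uria et al., 2014; Hoogeboom et al., 2022). Equality holds exactly when all orders assign $x$ the same probability (see Turok et al., 2026). Ensembles over orders improve measured likelihoods (Uria et al., 2014; Xue et al., 2025), and Wang et al. (2025) learn the order as a latent variable. We study what the left side of (1) can achieve at fixed width.

## 3 Random Order Replaces Output Width

We first state the width law, and then describe the ingredients of its proof. Appendix A contains complete proofs.

### 3.1 The Width Law

**Theorem 1.** There are absolute constants $c,K,D_0>0$, and a constant $K_\varepsilon$ for each $\varepsilon\in(0,1)$, such that the following holds for $D\ge D_0$ and $1\le F\le D$. Write $C_F=V/(F\log(eF))$.

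**(a) Sufficient width.** Suppose that $V\ge F\log^2(eF)$ and $C\ge K_\varepsilon C_F$. Every strictly positive $P$ satisfies

$$\inf_q\operatorname{TV}(P,Q_{q,\nu_F})\le\varepsilon,\qquad \inf_q\operatorname{KL}(P\Vert Q_{q,\nu_F})\le K\log D.$$

The two infima are taken separately over order-blind $q\in\mathcal F_C$.

**(b) Necessary width.** Suppose that $V\le e^{\sqrt D}$. There is a strictly positive $P^\star$, depending only on $V$ and $D$, with the following property. If $1\le C\le cC_F$, then every $q\in\mathcal F_C$ and every policy $\nu$ of branching at most $F$ satisfy

$$\operatorname{TV}(P^\star,Q_{q,\nu})\ge0.8,\qquad \operatorname{KL}(P^\star\Vert Q_{q,\nu})\ge\frac{D}{16\log(eF)}.$$

These errors refer to the whole sequence. Applying (a) with $F=D$ and (b) with $F=1$ compares the two ends of the axis.

**Corollary 1.** Let $D\ge D_0$ and $D\log^2(eD)\le V\le e^{\sqrt D}$, and suppose that

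$$K_{1/2}\frac{V}{D\log(eD)}\le C\le cV.$$

Under the uniformly random order, the optimal excess log-loss per variable is at most $K\log D/D$ for every strictly positive $P$. On $P^\star$, every fixed order and every deterministic adaptive order has excess at least $1/16$ per variable. The order-averaged objective consequently also has excess at least $1/16$ on $P^\star$.

At these widths, a learned order can gain only $O(\log D/D)$ per variable over the best random-order model, and it can lose a constant. This is consistent with the OrderGPT theorem, which concerns the right side of (1).

### 3.2 From Revealed Sets to Mixtures

A *head* $\mathcal H$ is a set of distributions available as predictions. It *resolves $p$ at cost $\beta$* if there is a random $\hat p\in\mathcal H$ with

$$\mathbb E\hat p=p,\qquad \sum_a\frac{\mathbb E\,\hat p(a)^2}{p(a)}\le\beta.\tag{2}$$

The cost is one when $p\in\mathcal H$. Point masses resolve every strictly positive $p$ at cost $V$.

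For each pair $(S,i)$, we draw the randomness in (2) once and freeze it into the predictor. The resulting predictor has no extra random input at generation time.

**Theorem 2.** Suppose that $\mathcal H$ resolves every conditional $P(X_i=\cdot\mid x_S)$ at cost $\beta$. Assume that $f\ge6$ and $\theta:=e\beta/f<1$.

**(a)** Some order-blind predictor $q$ with values in $\mathcal H$ satisfies

$$\operatorname{KL}(Q_{q,\nu_F}\Vert P)\le\frac{6\theta}{1-\theta}.$$

**(b)** Suppose also that $D\ge D_0$ and $\theta\le1/2$, and that every conditional $p$ has some $\bar p\in\mathcal H$ with $\bar p\ge p/F^2$ entrywise. Then some order-blind predictor with values in $\mathcal H$ satisfies $\operatorname{KL}(P\Vert Q_{q,\nu_F})\le K\log D$.

### 3.3 Narrow Heads from Routing

Splitting the vocabulary into groups gives cost about $V/C$ at width $C$. With Theorem 2, this saves a factor of order $F$. The remaining logarithm requires predictions that spread over more than $C$ chosen tokens. Width of a head is defined precisely in Appendix A.3.

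**Proposition 1.** There are absolute constants $K_1,n_0$ with the following property. Let $M$ be an integer with $n:=V/M\ge n_0$ and $M\ge\log\log n$. Some head of width at most $60M$ resolves every strictly positive $p$ at cost $K_1n/\log n$. For each such $p$, it also contains some $\bar p\ge p/\lceil n\rceil$.

We place tokens on the edges of butterfly networks. Four features select a route, and a route can visit logarithmically many tokens. For any large enough target set, the switches can be set so that the routes collect many of its tokens and no others.

### 3.4 Why No Policy Does Better

The hard distribution selects a set $A$ from a fixed family, each member containing about half the vocabulary. It then draws all variables uniformly from $A$. For most members, a width-$C$ prediction can favor only $O(C\log(eV/C))$ tokens before it leaks probability outside $A$. Trajectories that mostly use favored tokens are too few to cover $A^D$, even after counting the $F^D$ choices of positions. The other trajectories almost always leave $A$.

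## 4 Consequences for Three Output Heads

Throughout this section the order is uniformly random and $D\ge6$.

### 4.1 Language-Model Softmax

For $C\ge2$, the group head of Appendix A.3 has width $C$ and cost $\beta=\lceil V/(C-1)\rceil$. The OpenWebText model of Yang, Lyu, and Hu (2026) has $V=50{,}304$, $C=640$, and $D=1{,}024$. These values give $\beta=79$ and $\theta<0.21$. By Theorem 2(a), every strictly positive $P$ then satisfies

$$\inf_{q\in\mathcal F_{640}}\operatorname{KL}(Q_{q,\nu_D}\Vert P)<1.6\text{ nats per sequence}.$$

This is a reverse-KL bound, and it still allows an unrestricted feature map.

### 4.2 Greedy Decoding

Call a predictor *deterministic* if all its predictions are point masses. The order is then the only source of randomness.

**Corollary 2.** Let $\theta=eV/D$. If $\theta<1$, every strictly positive $P$ has a deterministic order-blind predictor with $\operatorname{KL}(Q_{q,\nu_D}\Vert P)\le6\theta/(1-\theta)$. If $\theta>1$ and $P$ is uniform, every deterministic predictor has

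$$\operatorname{KL}(Q_{q,\nu_D}\Vert P)\ge D\log\theta-\log(e\sqrt D).$$

**Proof.** The first claim is Theorem 2(a) with $\beta=V$. For the second, the output takes at most $D!\le e\sqrt D\,(D/e)^D$ values. Its divergence from the uniform distribution is therefore at least $D\log V-\log D!$. ∎

### 4.3 Gaussian Heads

Continuous variables, such as the pose coordinates in OrderGPT, are often predicted by a single Gaussian. A random order lets such a head generate multimodal distributions.

**Corollary 3.** Let $P$ be the law of $Y+\sigma G$, where $Y\in[0,1]^D$ is arbitrary and $G$ is an independent standard Gaussian vector. Suppose that

$$\theta=\frac eD\left(1+\frac1{\sigma\sqrt{2\pi}}\right)<1.$$

Some order-blind predictor whose outputs are Gaussians of variance $\sigma^2$ has $\operatorname{KL}(Q_{q,\nu_D}\Vert P)\le6\theta/(1-\theta)$.

**Proof.** Let $\varphi_\sigma$ be the centered Gaussian density of variance $\sigma^2$. Draw $\mu$ from the law of $Y_i$ given $x_S$, using its quantile function, and set $\hat p=\varphi_\sigma(\cdot-\mu)$. Its mean is the required conditional density. Its cost is at most

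$$\int\sup_{\mu\in[0,1]}\varphi_\sigma(y-\mu)\,dy=1+\frac1{\sigma\sqrt{2\pi}}.$$

The proof of Theorem 2(a) applies with sums over values replaced by integrals. ∎

## 5 Discussion

Under a softmax bottleneck, randomness in the generation order can replace output width, and the uniform order is worst-case optimal up to constants in the range of Theorem 1. A comparison based on the order-averaged objective can therefore rank fixed-order and random-order model classes incorrectly.

The construction uses unrestricted features, unbounded logits, and conditionals that deliberately disagree across orders. Standard any-order training penalizes this disagreement, so we do not claim that it finds these predictors. The results also do not dispute empirical gains from learned orders, which may come from computation or optimization. Theorem 1 locates the threshold for sequence-level error, and a fixed per-variable tolerance may permit smaller widths. Whether tighter likelihood objectives can realize the gain in practice remains open.

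---

# Supplementary Material

## A Theoretical Analysis and Complete Proofs

All constants hidden in $O(\cdot)$ are absolute.

### A.1 Overlap of two random orders

Let $\Pi,\Pi'$ be independent orders drawn from $\nu_F$. Step $t$ is *shared* if both orders have the same revealed set and the same target at that step. Let $N_u$ count the shared steps in the window $\{u+1,\dots,D-u\}$.

**Lemma A.1 (overlap).** Let $\beta\ge1$, $f\ge6$, and $\theta=e\beta/f<1$. The following bounds hold conditionally on any value of $\Pi$.

1. $\mathbb E\beta^{N_0}\le\exp(6\theta/(1-\theta))$.
2. If $\theta\le1/2$ and $u=\lceil\log D/\log(f/e)\rceil$, then $\mathbb E[\beta^{N_u}\mathbf 1\{N_u\ge1\}]=O(1/D)$.

**Proof: cuts.** For an integer $t\le D$, say that *cut $t$ agrees* if the set

$$\{\pi_s:1\le s\le t,\ s\equiv t \pmod r\}$$

is the same for both orders. Step $t$ is shared exactly when the cuts $t-r,\dots,t$ all agree. Cuts outside $[1,D-r]$ always agree, and we call the others *proper*. If all proper cuts agree, then $\Pi=\Pi'$.

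Fix $k$ proper cuts in a residue class of size $f'\ge f$. They divide the class into parts of positive sizes $g_0,\dots,g_k$. The probability that all $k$ cuts agree is

$$\frac{\prod_jg_j!}{f'!}\le\frac{(f'-k)!}{f'!}\le(e/f)^k.\tag{A.1}$$

The first inequality follows from $x!\,y!\le(x+y-1)!$ for $x,y\ge1$. The second follows from $f'!/(f'-k)!\ge(f'!)^{k/f'}\ge(f'/e)^k$. The classes are ordered independently, so the bound $(e/f)^k$ holds for any $k$ proper cuts. Similarly, $\Pr(\Pi=\Pi')\le(e/f)^D$, and this event contributes at most $\theta^D$ to either expectation.

**Runs of shared steps.** Suppose that $\Pi\ne\Pi'$. Split the shared steps in the window into maximal intervals. An interval $I=[a,b]$ forces agreement of the cuts in $[a-r,b]$. Distinct intervals force disjoint sets of cuts, since otherwise every step between them would be shared. There are three cases.

- If $a>r$ and $b\le D-r$, then $I$ forces $|I|+r$ proper cuts.
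- If $a\le r$, all cuts up to $b$ agree. Maximality gives $a=u+1$, and $\Pi\ne\Pi'$ gives $b<D-r$. Thus $I$ forces $|I|+u$ proper cuts.
- If $b>D-r$, the same reasoning gives $b=D-u$, and $I$ again forces $|I|+u$ proper cuts.

Give each possible interval the weight $\beta^{|I|}(e/f)^k$, where $k$ is its number of proper cuts. These weights sum to at most

$$\Lambda=\bigl(2(e/f)^u+D(e/f)^r\bigr)\frac{\theta}{1-\theta}.$$

By (A.1), a family of maximal intervals contributes at most the product of its weights. Summing over nonempty families gives

$$\mathbb E\bigl[\beta^{N_u}\mathbf 1\{N_u\ge1\}\bigr]\le\theta^D+e^\Lambda-1.\tag{A.2}$$

**The first bound.** If $r=1$, then $D(e/f)^r=e$. If $r\ge2$, then $D<r(f+1)\le7rf/6$, so

$$D(e/f)^r\le(7e/6)\,r\,(e/6)^{r-1}<3.$$

For $u=0$ we obtain $\Lambda\le5\theta/(1-\theta)$. Hence $\mathbb E\beta^{N_0}\le e^\Lambda+\theta\le e^{\Lambda+\theta}$, which proves the first claim.

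**The second bound.** The stated $u$ satisfies $u\ge2$ and $(e/f)^u\le1/D$. If $r\ge2$, then

$$D^2(e/f)^r\le(7e/6)^2r^2(e/6)^{r-2}=O(1).$$

Thus $\Lambda=O(1/D)$, and (A.2) gives the claim.

If $r=1$, all forced cuts lie in $[2,D-2]$, so $g_0,g_k\ge2$. Since $x!\,y!\le2(x+y-2)!$ for $x,y\ge2$, the probability in (A.1) is at most $2(D-k-1)!/D!\le2(e/D)^{k+1}$. The term $e^\Lambda-1$ in (A.2) therefore gains a factor $2e/D$. Since $\Lambda=O(1)$, the claim follows. ∎

### A.2 Proof of Theorem 2

**Freezing the mixtures.** For each pair $(S,i)$ with $i\notin S$, draw an independent $\omega_{S,i}$, uniform on $[0,1]$. For every $x_S$, use $\omega_{S,i}$ to realize the random prediction $\hat p$ of (2) for $p=P(X_i=\cdot\mid x_S)$. Each value of $\omega$ defines an order-blind predictor. Write $Q_\omega$ for its output law under $\nu_F$.

Put $w_{S,i}(x)=\hat p(x_i)/p(x_i)$. Let $w_{\pi,t}$ be this ratio for the pair used by $\pi$ at step $t$. The policy does not depend on values, so the chain rule gives

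$$\frac{Q_\omega(x)}{P(x)}=\mathbb E_\Pi\prod_{t=1}^Dw_{\Pi,t}(x).$$

For fixed $x$, the ratios belonging to distinct pairs are independent and have mean one. A pair $(S,i)$ can occur only at step $|S|+1$. Thus, for fixed orders $\pi,\pi'$ and any set $W$ of steps,

$$\mathbb E_\omega\prod_{t\in W}w_{\pi,t}(x)\,w_{\pi',t}(x)=\prod_{t\in W\text{ shared}}\mathbb E_\omega w_{\pi,t}(x)^2.$$

The factor at step $t$ depends only on $x_{\pi_1},\dots,x_{\pi_t}$. For $X\sim P$, its conditional mean given the first $t-1$ of these values is at most $\beta$, by (2). Integrating from the last step to the first gives

$$\mathbb E_{X,\omega}\prod_{t\in W}w_{\pi,t}(X)\,w_{\pi',t}(X)\le\beta^{\#\{t\in W:\ t\text{ shared}\}}.\tag{A.3}$$

**Part (a).** Take $W=[D]$ and average over both orders. For some $\omega$, we have $\sum_xQ_\omega(x)^2/P(x)\le\mathbb E\beta^{N_0}$. By Jensen's inequality, $\operatorname{KL}(Q_\omega\Vert P)$ is at most the logarithm of this sum. Lemma A.1 completes the proof.

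**Part (b).** Take $u$ as in Lemma A.1(2), and let $W=\{u+1,\dots,D-u\}$. Modify the predictor so that it outputs $\bar p$ at all steps outside $W$, and at all pairs $(\{1,\dots,t-1\},t)$ used by the identity order. It remains order-blind. Call its output law $Q'_\omega$.

The identity order has probability at least $F^{-D}$, so

$$Q'_\omega(x)\ge F^{-3D}P(x).\tag{A.4}$$

Let $\mathcal G$ be the set of orders that share no step in $W$ with the identity. Lemma A.1(2) gives $\Pr(\mathcal G)\ge1/2$ for large $D$. Define

$$Z(x)=\mathbb E_\Pi\Bigl[\prod_{t\in W}w_{\Pi,t}(x)\Bigm|\mathcal G\Bigr].$$

Keeping only the orders in $\mathcal G$ gives

$$Q'_\omega(x)\ge\tfrac12F^{-4u}Z(x)P(x).\tag{A.5}$$

We have $\mathbb E_\omega Z(x)=1$. By (A.3) and Lemma A.1(2),

$$\mathbb E_{X,\omega}(Z(X)-1)^2\le4\,\mathbb E\bigl[\beta^{N_u}\mathbf 1\{N_u\ge1\}\bigr]=O(1/D).$$

Chebyshev's inequality gives $\Pr(Z(X)<1/2)=O(1/D)$. Use (A.4) on this event and (A.5) on its complement:

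$$\mathbb E_\omega\operatorname{KL}(P\Vert Q'_\omega)\le\log4+4u\log F+O(1/D)\cdot3D\log F.$$

Since $F\le3f$ and $f\ge6$, we have $u\log F=O(\log D)$. Some $\omega$ therefore has divergence $O(\log D)$. ∎

### A.3 Three elementary heads

A head has *width at most $C$* if there are matrices $U_k\in\mathbb R^{V\times C}$ such that each member equals $\lim_{k\to\infty}\operatorname{softmax}(U_k\phi_k)$ for some vectors $\phi_k$. The width of a union is at most the sum of the widths: concatenate the matrices and set unused features to zero.

There are finitely many histories. An order-blind predictor with values in such a head is therefore a limit of order-blind members of $\mathcal F_C$. Total variation and both KL divergences converge along this limit whenever their limiting values are finite. The bounds of Theorem 2 thus hold for the infimum over $\mathcal F_C$.

We resolve distributions by decomposing them. Suppose that $p=\sum_\ell\mu_\ell$, with nonzero nonnegative pieces of total masses $|\mu_\ell|$. Choose $\hat p=\mu_\ell/|\mu_\ell|$ with probability $|\mu_\ell|$. The cost is

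$$\sum_\ell\sum_a\frac{\mu_\ell(a)}{p(a)}\cdot\frac{\mu_\ell(a)}{|\mu_\ell|}.\tag{A.6}$$

In particular, each piece costs at most one.

**Group head.** Divide $[V]$ into $B=\lceil V/M\rceil$ groups of size at most $M$. Let token $a$ have group number $g_a$ and index $j_a$ within its group. Use the $M+1$ features $g_a$, $g_a^2$, and $\mathbf 1\{j_a=j\}$ for $2\le j\le M$. As $k\to\infty$, the logits $-k(g_a-g)^2+\lambda_{j_a}$ give any distribution whose support is group $g$. The cost is therefore at most $B$. The same features represent

$$\bar p(a)\propto\sum_{a':\,j_{a'}=j_a}p(a').$$

The normalizer is at most $B$, so $\bar p\ge p/B$.

**Sparse head.** The distributions with at most $M$ support points form a head of width at most $2M$. Use the features $a,a^2,\dots,a^{2M}$. For support $T$, take the logits $\psi(a)-k\prod_{t\in T}(a-t)^2$, where the polynomial $\psi$ has degree below $M$ and interpolates the log-probabilities on $T$.

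**Threshold head.** Fix maps $u_1,\dots,u_C:[V]\to\mathbb Z$. For integer thresholds $\tau_j$, consider the nonempty sets $\{a:u_j(a)\le\tau_j\text{ for all }j\}$. The uniform distributions on these sets form a head of width at most $C$. Indeed, the features $k^{u_j(a)}$ give the logits

$$-\sum_jk^{\,u_j(a)-\tau_j-1/2},$$

which tend to zero inside the set and to $-\infty$ outside it.

### A.4 Proof of Proposition 1

Put $L=\log n$ and $J=\lceil\log_{16}L\rceil$. Throughout, $n$ is sufficiently large.

**Lemma A.2 (routing).** For each $1\le j\le J$, there is a head of width at most $16\lceil M2^{-j/2}\rceil$ with the following property. Every $A\subseteq[V]$ with $|A|\ge V/16^j$ has a subset $R$ whose uniform distribution belongs to the head, and

$$|R|\ge\rho_j:=\frac{ML}{1024\,j\,2^{7j/2}}.$$

**Proof: networks.** Set

$$w=2^j,\quad k=\left\lceil\frac V{w^4}\right\rceil,\quad g=\left\lfloor\frac L{2\log w}\right\rfloor,\quad m=\left\lceil\frac M{\sqrt w}\right\rceil,\quad s=\left\lceil\frac{64V}{mgw^{g+1}}\right\rceil.$$

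We have $w^4\le16L\le V$ and $w^g\le\sqrt n$. Hence $mgw^{g+1}\le MLw\sqrt n\le V$. It follows that

$$k\le\frac{2V}{w^4},\qquad g\ge\frac L{4j},\qquad s\le\frac{128V}{mgw^{g+1}}.\tag{A.7}$$

A *network* rewrites a word in $[w]^g$ in $g$ layers, with layer $t$ acting on letter $t$. That layer has one *switch* for each setting $z$ of the other letters. A switch has an edge $(\alpha,\alpha')$ for each pair of letters, and this edge replaces $\alpha$ by $\alpha'$. The edges with $\alpha<\alpha'$ are called *slots*.

There is exactly one route from an input word $x$ to an output word $y$. It uses edge $(\alpha,\alpha')$ of switch $(t,z)$ exactly when

$$y_{\le t}=(z_{<t},\alpha')\quad\text{and}\quad x_{\ge t}=(\alpha,z_{>t}).\tag{A.8}$$

Take $m$ *banks*, each consisting of $s$ networks. In total there are $N=msgw^{g-1}\ge64V/w^2$ switches and $N\binom w2\ge16V$ slots. A *placement* assigns the tokens to distinct slots.

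**Four features per bank.** Fix a placement. Within a bank, number the pairs (network index, $y$) lexicographically by an integer $\eta$. Number the words $x$ by an integer $\xi$, lexicographically from the last letter. By (A.8), a token $a$ in this bank lies on the route $(\eta,\xi)$ exactly when $\eta\in I_a$ and $\xi\in I'_a$, for two intervals determined by its slot.

Give this token the coordinates $(\min I_a,-\max I_a,\min I'_a,-\max I'_a)$, and use the thresholds $(\eta,-\eta,\xi,-\xi)$. For tokens in other banks, set these four coordinates below all possible thresholds. This gives a threshold head of width $4m$. For any choice of one route per bank, the head contains the uniform distribution on the tokens along those routes, provided there is at least one.

**Spreading the tokens.** Fix a set $A$ of size $k$, and choose a uniformly random placement. Place the tokens of $A$ one at a time. Each lands in a previously used switch with conditional probability at most $2k/N\le1/(16w^2)$. If $A$ meets fewer than $k/2$ switches, more than $k/2$ of these collisions occur. This has probability at most

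$$2^k(16w^2)^{-k/2}=(2w)^{-k}.$$

Choose four independent placements. The probability that some $k$-set fails in all four is at most

$$\binom Vk(2w)^{-4k}\le(e/16)^k<1.$$

Fix four placements for which no set fails in all four. The union of their heads has width at most $16m$.

**Selecting routes.** Given $|A|\ge k$, choose a placement in which $A$ meets at least $k/2$ switches. Select one token of $A$ in each switch that it meets. If that token occupies slot $(\alpha,\alpha')$, set the switch to exchange $\alpha$ and $\alpha'$ and fix the other letters. Set every other switch to the identity.

The only slots used by this setting are the selected ones. Each layer permutes the words, so each selected token lies on exactly one of the $sw^g$ resulting routes in its bank. In each bank, choose a route carrying the most tokens. These tokens together form a set $R\subseteq A$. By (A.7),

$$|R|\ge\frac{k}{2sw^g}\ge\frac{mg}{256w^3}\ge\rho_j.\qquad∎$$

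**Decomposing a distribution.** Take the union of the $J$ routing heads, the sparse head, and the group head. Since $J\le M$, its width is at most

$$\sum_{j=1}^J16\lceil M2^{-j/2}\rceil+2M+(M+1)\le60M.$$

The group head supplies $\bar p\ge p/\lceil n\rceil$.

Start with the residual vector $p$, and perform phases $j=1,\dots,J$. While the residual support has at least $V/16^j$ points, use Lemma A.2 to find a set $R$ inside it. Subtract the largest multiple of $\mathbf 1_R$ that leaves the residual nonnegative. Each subtraction shrinks the support, so the phase terminates.

All pieces from phase $j$ lie in one set of at most $V/16^{j-1}$ tokens. Each piece satisfies $\mu(a)/|\mu|\le1/\rho_j$, and together they are at most $p$. By (A.6), their total cost is at most

$$\frac{V}{16^{j-1}\rho_j}=2^{14}\,j\,2^{-j/2}\,\frac nL.$$

These bounds sum to $O(n/L)$. The final residual has at most $V/L$ support points. Split it into at most $\lceil n/L\rceil$ pieces for the sparse head, each costing at most one. The total cost is $O(n/L)$. ∎

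### A.5 Proof of Theorem 1(a)

Fix $\gamma\in(0,1)$ with $6eK_1\gamma\le\varepsilon^2/6$, and put

$$M=\left\lceil\frac V{\gamma F\log(eF)}\right\rceil,\qquad n=\frac VM.$$

The assumption on $V$ gives $M\ge\log(eF)$ and

$$\tfrac12\gamma F\log(eF)\le n\le\gamma F\log(eF).$$

For $F$ above a constant $F_0(\varepsilon)$, we have $f\ge6$, $n\ge\max\{F,n_0\}$, $\lceil n\rceil\le F^2$, and $M\ge\log\log n$. Proposition 1 gives a head of width at most $120C_F/\gamma$ and cost $\beta\le2K_1\gamma F$. Hence $\theta\le\varepsilon^2/6<1/2$.

Theorem 2(a) and Pinsker's inequality give total variation at most $\sqrt{6\theta}\le\varepsilon$. Theorem 2(b) gives the KL bound. For $F\le F_0(\varepsilon)$, enlarge $K_\varepsilon$ so that $C\ge V$. The exact conditionals are then available. ∎

### A.6 Proof of Theorem 1(b)

We use the following theorem of Warren (1968). If $N\ge\ell$, then $N$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(4edN/\ell)^\ell$ sign vectors in $\{-1,1\}^N$.

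For $1\le C\le V/4$, put $M=\lceil1000\,C\log(eV/C)\rceil$. Call $A\subseteq[V]$ *hard for $(U,b)$* if every set $T=\{a:(U\phi+b)_a\ge\tau\}$ with $|T|\ge M$ satisfies $|T\setminus A|\ge|T|/4$.

**Lemma A.3 (hard sets).** For large $V$, there are sets $A_1,\dots,A_V\subseteq[V]$, each of size at least $V/3$, with the following property. For every $1\le C\le V/4$ and every $(U,b)$ of width $C$, at least $0.9V$ of them are hard.

**Proof.** Choose the sets independently and uniformly, and fix $C$. Consider all tuples $(T_1,\dots,T_V)$ with $T_z=\{a:(U\phi_z+b)_a\ge\tau_z\}$ for a common pair $(U,b)$. After slightly lowering the thresholds, each tuple is a strict sign pattern of $V^2$ quadratic polynomials in $2V(C+1)\le V^2$ variables. By Warren's theorem, there are at most $(4eV/C)^{4VC}$ tuples.

For a fixed $T$ with $|T|\ge M$, Hoeffding's inequality gives $\Pr(|T\setminus A_z|<|T|/4)\le e^{-M/8}$. Take a union bound over tuples and sets of indices. The probability that some $(U,b)$ has more than $V/10$ sets that are not hard is at most

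$$2^V(4eV/C)^{4VC}e^{-MV/80}\le e^{-V}.$$

The probability that some set has size below $V/3$ is at most $Ve^{-V/18}$. After summing over $C$, the total failure probability is below one. ∎

**The distribution.** Define

$$P^\star=\frac{0.99}V\sum_{z=1}^V\operatorname{Unif}(A_z^D)+0.01\operatorname{Unif}([V]^D).$$

The function $x\log(e/x)$ increases on $(0,1]$. Thus $C\le cC_F$ implies

$$C\log(eV/C)\le\frac{cV}F\bigl(2+\log(1/c)\bigr).$$

Choose $c$ small enough that $M\le V/(300F)$, and that $1\le C\le cV$ forces the hypotheses of Lemma A.3. For smaller $V$ the assertion is vacuous. Fix $q\in\mathcal F_C$ and a policy $\nu$ of branching at most $F$, and put $s=D/(2\log(eF))$.

**Light tokens leak probability.** For a prediction $v=q(\cdot\mid h)$, let $\tau$ be its $M$-th largest entry. Call token $a$ *heavy* if $v(a)>\tau$, and *light* otherwise. There are fewer than $M$ heavy tokens. If $A_z$ is hard, then

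$$v([V]\setminus A_z)\ge\int_0^\tau|\{v\ge\lambda\}\setminus A_z|\,d\lambda\ge\frac14\sum_a\min\{v(a),\tau\}\ge\frac14\,v(\text{light}).\tag{A.9}$$

Run the generator, and let $L_t$ count the light tokens emitted in the first $t$ steps. By (A.9), the process

$$(5/4)^{L_t}\,\mathbf 1\{\text{the first $t$ tokens lie in }A_z\}$$

is a supermartingale, whichever positions the policy selects. Markov's inequality gives

$$\Pr(\text{output}\in A_z^D,\ L_D>s)\le(4/5)^s.\tag{A.10}$$

**Heavy tokens reach few strings.** Let $\mathcal B$ contain every string that can be generated by a positive-probability trajectory with at most $s$ light steps. To specify such a trajectory ending in $A_z^D$, first choose its set of light steps, in at most $2^D$ ways. Each step then has at most $F$ choices of position. A heavy step has at most $M$ choices of token, and a light step has at most $|A_z|$.

Since $M/|A_z|\le1/(100F)$, $F^s\le e^{D/2}$, and $s\le D/2$,

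$$\frac{|\mathcal B\cap A_z^D|}{|A_z|^D}\le(2F)^D(100F)^{-(D-s)}\le\left(\frac{2\sqrt e}{10}\right)^D\le3^{-D}.\tag{A.11}$$

**A separating event.** Let $E$ be the union of $A_z^D\setminus\mathcal B$ over the hard sets. For large $D$, Lemma A.3 and (A.11) give

$$P^\star(E)\ge0.99\cdot0.9\,(1-3^{-D})\ge0.85.$$

Every trajectory ending in $E$ has more than $s$ light steps. Moreover, $\log V\le\sqrt D=o(s)$, uniformly in $F\le D$. By (A.10),

$$Q_{q,\nu}(E)\le V(4/5)^s\le e^{-s/5}$$

for large $D$. The total variation distance is therefore at least $0.8$. Applying the data-processing inequality to the indicator of $E$ gives

$$\operatorname{KL}(P^\star\Vert Q_{q,\nu})\ge0.85\cdot\frac s5-\log2\ge\frac s8=\frac D{16\log(eF)}.\qquad∎$$

## B Extended Related Work

**Order and likelihood.** The closest result is the capacity separation of Yang, Lyu, and Hu (2026), whose predictor class we use unchanged. Kim et al. (2025) identify a different cost of random orders, namely computationally hard conditionals. Turok et al. (2026) compute exact likelihoods for deterministic policies, and Ivanov et al. (2026) bound the marginal likelihood from above. *Sample the Order, Not the Token* (2026) uses order randomness to obtain diversity at low token temperature. To our knowledge, these works do not determine the width needed after marginalizing the order.

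**Softmax capacity.** Z. Yang et al. (2018) identified the softmax bottleneck and addressed it with explicit mixtures of softmaxes. Here each prediction is a single softmax, and the order supplies the mixing. The sparse head is the classical moment-curve construction of neighborly polytopes. Zucchet et al. (2026) show that width $2k$ is necessary and sufficient for all uniform distributions on $k$ tokens.

**Proof techniques.** Freezing random choices while preserving an output law is the soft-covering idea of channel resolvability (Han and Verdú, 1993). For the uniform order, counting path overlaps and the constant $e$ go back to oriented percolation on the hypercube (Fill and Pemantle, 1993). The routing head builds on the dyadic-rectangle constructions for ε-nets of Pach and Tardos (2013), and on their higher-dimensional extension by Kupavskii et al. (2016). The random placements are a standard concentrator argument. Lemma A.3 follows the sign-pattern counting method of Alon et al. (1985).
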